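\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Necessary and Sufficient Conditions for Jackknife Empirical Likelihood with Heavy-Tailed $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gini correlations are meant for heavy-tailed data, yet the jackknife empirical likelihood (JEL) used to make inference on them has been justified only under finite variances. We determine when JEL is valid for a $U$-statistic of any degree whose kernel is merely measurable. The JEL ratio has its usual quadratic limit, which contains Wilks' theorem, if and only if the $U$-statistic is asymptotically normal at the rate $\sqrt n$ up to a slowly varying factor. Neither a moment nor a nonzero H\'ajek projection is needed. We also describe the whole domain of attraction of the normal law. A $U$-statistic belongs to it exactly when its jackknife variance is relatively stable. The rate is then $n^{r/2}$, up to a slowly varying factor, for an integer $r$, and the JEL ratio tends to $\chi^2_1/r$. As a consequence we obtain Wilks' theorem for the profile JEL without boundedness or moment conditions, which answers a question of Sang, Dang and Zhao. For a Gini correlation the criterion becomes explicit.

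\vskip.2cm
\noindent{\bf Keywords:} Jackknife empirical likelihood; $U$-statistics; Wilks' theorem; Domain of attraction; Gini correlation
\end{abstract}

\section{Introduction}

The Gini correlations of Schechtman and Yitzhaki (\cite{SY}) are used for incomes and asset returns because they exist as soon as the means are finite. For a pair $(X,Y)$ with continuous marginal distribution functions $F_X$ and $F_Y$, they are
\[
\gamma(X,Y)=\frac{\mathrm{cov}(X,F_Y(Y))}{\mathrm{cov}(X,F_X(X))},\qquad
\gamma(Y,X)=\frac{\mathrm{cov}(Y,F_X(X))}{\mathrm{cov}(Y,F_Y(Y))}.
\]
Sang, Dang and Zhao (\cite{SDZ}) wrote each of them as the root of a $U$-structured equation and applied the jackknife empirical likelihood (JEL). Their theorems assume finite variances, so they exclude the distributions for which a Gini correlation is most needed. They close by asking for Wilks' theorem for the $U$-type profile likelihood under weaker conditions than the bounded kernels of Li {\em et al.} (\cite{LXZ}). Both points lead to the same question: for which kernels is JEL valid?

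JEL was proposed by Jing {\em et al.} (\cite{JYZ}). It applies Owen's empirical likelihood (\cite{Owen}) to jackknife pseudo-values, and its Wilks' theorem was proved for a square integrable kernel $h$ with a non-degenerate projection. Peng and Tan (\cite{PT}) treated vector kernels and estimated constraints. The weakest conditions we know of concern the Studentized $U$-statistic. Cs\"org\H o {\em et al.} (\cite{CSW}) for degree two, and Nasari (\cite{Nas}) for any degree, proved that it is asymptotically standard normal if $\E|h|^{5/3}<\infty$ and the projection is attracted to the normal law. For models that change with the sample size, and under moment conditions, Matsushita and Otsu (\cite{MO}) and Chiang {\em et al.} (\cite{CMO}) showed that the Efron--Stein bias (\cite{ES}) can alter the limit of JEL, and they corrected it. Also under moment conditions, LeMinh (\cite{LeM}) related Gaussian limits for exchangeable arrays to the consistency of a variance estimator.

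Necessary conditions are known for sample means. Raikov (\cite{Rai}) showed that asymptotic normality of a sum is equivalent to relative stability of the sum of squares. Gin\'e {\em et al.} (\cite{GGM}) characterized the normal limit of Student's statistic, and Wang and Zhou (\cite{WZ}) recently did the same for the chi-square limit of Hotelling's statistic. For degree $m\ge2$, Gin\'e and Zinn (\cite{GZ}) found necessary conditions for convergence under the particular norming $n^{m/2}$. We know of no characterization of the normal domain of attraction, or of the validity of JEL, for any $m\ge 2$. The obstacle is that the Hoeffding decomposition may not exist, and that when it exists it may not describe the statistic. In Section 2.3 we give an integrable kernel whose projection is zero and for which Wilks' theorem holds.

In this paper we give both characterizations, for every degree and with no assumption on the kernel. In place of the Hoeffding decomposition we work conditionally on a larger sample, where all moments exist. Sufficiency rests on a Liouville property: a $U$-statistic that is asymptotically bounded is asymptotically constant. Necessity rests on an isoperimetric argument. If the Studentized statistic is asymptotically standard normal, then its sign is as stable under perturbation of the sample as the sign of a mean, and this forces the statistic to be asymptotically linear.

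Section 2 contains the two characterizations and some examples. Section 3 treats nuisance parameters. In Section 4 we apply the results to the Gini correlations and to the test of their equality. Section 5 lists what remains open, and the Appendix contains the proofs.

\section{JEL for an arbitrary kernel}

Let $Z_1,Z_2,\dots$ be i.i.d., and let $h$ be a real, symmetric, measurable function of $m\ge1$ arguments. Write $[n]=\{1,\dots,n\}$ and $h_I=h(Z_i,\,i\in I)$. The letter $I$ always denotes a set of $m$ indices. Put
\[
U_n=\binom nm^{-1}\sum_{I\subset[n]}h_I,\qquad
\hat V_i=nU_n-(n-1)U_{n-1}^{(-i)},\qquad
\hat v_n=\frac{n-1}{n}\sum_{i=1}^n\big(U_{n-1}^{(-i)}-U_n\big)^2,
\]
where $U_{n-1}^{(-i)}$ is computed without $Z_i$. The JEL ratio statistic is
\[
\ell_n(\theta)=-2\log\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_i\hat V_i=\theta\Big\},
\]
with $\ell_n(\theta)=\infty$ if the constraints cannot be met. For $S\subset[n]$ define
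\begin{equation}\label{LJ}
L_S=\binom nm^{-1}\sum_{S\subset I\subset[n]}(h_I-U_n),\qquad
J_{s,n}=\sum_{|S|=s}L_S^2,\qquad M_n=\max_{i\le n}|L_i|,
\end{equation}
where $L_i=L_{\{i\}}$. These are jackknife quantities, since
\[
L_i=\frac{n-m}{n}\big(U_n-U_{n-1}^{(-i)}\big),\qquad \sum_iL_i=0,\qquad \hat v_n=\frac{n(n-1)}{(n-m)^2}J_{1,n}.
\]

\subsection{The domain of attraction of the normal law}

\begin{theorem}\label{dan}
The following statements are equivalent.

(a) There are constants $a_n$ and $b_n>0$ such that $(U_n-a_n)/b_n\dto N(0,1)$.

(b) There are constants $c_n>0$ such that $\hat v_n/c_n^2\pto1$.

\noindent If they hold, there are an integer $r\in\{1,\dots,m\}$, a slowly varying sequence $\Lambda$ and a number $\theta$ such that
\[
b_n=n^{-r/2}\Lambda(n),\qquad \frac{a_n-\theta}{b_n}\to0,\qquad \frac{\hat v_n}{b_n^2}\pto r,\qquad \frac{M_n}{b_n}\pto0,
\]
and
\[
\ell_n(\theta)\dto\frac1r\,\chi^2_1,\qquad \hat r_n:=1+\frac{2J_{2,n}}{J_{1,n}}\pto r .
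\]
If $\E|h|<\infty$, then $\theta=\E h$.
\end{theorem}

Thus the usual interval $\{\theta:\ell_n(\theta)\le\chi^2_{1,1-\alpha}\}$ has limiting coverage at least $1-\alpha$ whenever $U_n$ is asymptotically normal. The interval
\[
\{\theta:\ \hat r_n\,\ell_n(\theta)\le\chi^2_{1,1-\alpha}\}
\]
has limiting coverage exactly $1-\alpha$ on the whole domain of attraction, and it requires no knowledge of $r$ or $\Lambda$.

\begin{remark}
For $m=1$ the equivalence of (a) and (b) is Raikov's theorem. The correction of the jackknife by leave-two-out terms is not new; see \cite{ES}, \cite{MO} and \cite{CMO}. Theorem \ref{dan} adds that asymptotic normality is the only hypothesis needed, and that for a fixed kernel the correction factor is an integer.
\end{remark}

\subsection{A necessary and sufficient condition}

The standard proofs of Wilks' theorem for empirical likelihood (\cite{Owen}, \cite{HMV}, \cite{JYZ}) show that the log-likelihood ratio is asymptotically a parabola with a normally distributed vertex. We say that $h$ has the {\em Wilks property at $\theta$} if there are random variables $\tau_n>0$ such that
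\[
\big(\ell_n(\theta+u\tau_n)\big)_{u\in\mathbb R}\dto\big((\zeta-u)^2\big)_{u\in\mathbb R},\qquad \zeta\sim N(0,1),
\]
in the sense of finite-dimensional distributions. The case $u=0$ is $\ell_n(\theta)\dto\chi_1^2$. The scale $\tau_n$ may be random in any way, so the definition presupposes no rate of convergence.

\begin{theorem}\label{iff}
For every kernel $h$ and every $\theta\in\mathbb R$ the following statements are equivalent.

(i) $h$ has the Wilks property at $\theta$.

(ii) $P(\hat v_n>0)\to1$, $\ (U_n-\theta)/\sqrt{\hat v_n}\dto N(0,1)$ and $M_n/\sqrt{\hat v_n}\pto0$.

(iii) $\sqrt n\,(U_n-\theta)/\Lambda(n)\dto N(0,1)$ for some nonrandom slowly varying sequence $\Lambda$.
\end{theorem}

In particular, a central limit theorem for $\sqrt n(U_n-\theta)$ with positive variance, however it was obtained, implies both the consistency of the jackknife and Wilks' theorem.

\subsection{Examples}

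In both examples $\varepsilon$ is a symmetric random sign and the coordinates of $Z$ are independent.

\medskip\noindent{\em Wilks' theorem with a zero projection.} Let $Z=(\varepsilon,K,Y)$, where $P(K=k)=2^{-k}$ for $k\ge1$ and $Y$ is uniform on $(0,1)$. Put
\[
f(z,z')=\varepsilon\,(2^k/k)^{1/2}\big(1-4^k1\{y'\le4^{-k}\}\big),\qquad h(z,z')=f(z,z')+f(z',z).
\]
Then $\E|h|<\infty$ and $\E h(z,Z)=0$ for almost every $z$. Let $l=\log_2n$ and $\omega=\frac14\log_2l$. The terms $f(Z_i,Z_j)1\{K_i\le l/2+\omega\}$ are orthogonal, and their contribution to $\sqrt nU_n$ has second moment $O(4^\omega/l)=o(1)$. With probability tending to one, no $Y_j$ is below $4^{-l/2-\omega}$ and no $K_i$ exceeds $l+\omega$. Hence
\[
\sqrt nU_n=\frac2{\sqrt n}\sum_{i=1}^n\varepsilon_i(2^{K_i}/K_i)^{1/2}1\{l/2+\omega<K_i\le l+\omega\}+o_p(1)\dto N(0,4\log2),
\]
because the summands are uniformly small. By Theorem \ref{iff}, $\ell_n(0)\dto\chi_1^2$.

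\medskip\noindent{\em A kernel with $r=2$.} Let $Z=(\varepsilon,X)$ with $X$ uniform on a circle of length one. Let $h=\varepsilon\varepsilon'|x-x'|^{-1/2}$, where $|x-x'|$ is the arc distance. With probability tending to one no $|h_I|$ exceeds $n(\log n)^{1/4}$. After truncation at that level, $\sum_Ih_I$ has variance asymptotic to $2n^2\log n$. Its fourth cumulant is $O(n^4\sqrt{\log n}+n^3\log^2n+n^4)$, the three terms coming from pairs, triples and four-cycles of indices. De Jong's fourth moment theorem (\cite{dJ}) gives $nU_n/\sqrt{8\log n}\dto N(0,1)$. By Theorem \ref{dan}, $\ell_n(0)\dto\chi_1^2/2$.

\section{Profile JEL with nuisance parameters}

Let $h(\cdot\,;\beta)$ be a kernel of degree $m$ with values in $\mathbb R^d$, indexed by $\beta\in\mathcal B\subset\mathbb R^{d_0}$. Let $U_n(\beta)$ be its $U$-statistic, and let $\mathcal L_n(\beta)$ be the JEL ratio statistic for the constraint $\sum_ip_i\hat V_i(\beta)=0$. Suprema and infima over $\beta$ are assumed measurable.

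\begin{theorem}\label{prof}
Let $\beta_0$ be an interior point of $\mathcal B$, and let $\mu:\mathcal B\to\mathbb R^d$ be nonrandom. Assume

1. $U_n(\beta_0)/b_n\dto N(0,\Sigma)$ for some constants $b_n>0$, with $\Sigma$ positive definite;

2. $\mu(\beta_0)=0$, $\mu$ has a derivative $D$ of rank $d_0$ at $\beta_0$, and $\inf_{|\beta-\beta_0|>\epsilon}|\mu(\beta)|>0$ for every $\epsilon>0$;

3. $\displaystyle\sup_{\beta\in\mathcal B}\frac{|U_n(\beta)-U_n(\beta_0)-\mu(\beta)|}{b_n+|\mu(\beta)|}\pto0$.

\noindent Then $b_n$ is regularly varying with index $-r/2$ for some $r\in\{1,\dots,m\}$, and
\[
r\inf_\beta\mathcal L_n(\beta)\dto\chi^2_{d-d_0}.
\]
If $\mathcal B_0$ is the set of $\beta\in\mathcal B$ that agree with $\beta_0$ in $d_1$ given coordinates, then
\[
r\Big\{\inf_{\beta\in\mathcal B_0}\mathcal L_n(\beta)-\inf_{\beta\in\mathcal B}\mathcal L_n(\beta)\Big\}\dto\chi^2_{d_1}.
\]
In particular the standard Wilks' theorem holds when $b_n=n^{-1/2}$.
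\end{theorem}

\begin{remark}
Conditions 1--3 are of the kind used by Pakes and Pollard (\cite{PP}) to prove asymptotic normality of the estimator. They say nothing about the pseudo-values or the size of the kernel. With $b_n=n^{-1/2}$ and $\mu(\beta)=\E h(\cdot\,;\beta)$, Condition 3 follows from Condition 2, a uniform law of large numbers and stochastic equicontinuity at $\beta_0$. The last two hold for a measurable VC-subgraph class that has a square integrable envelope and is $L^2$-continuous at $\beta_0$ (\cite{AG}). So the replacement of boundedness by a moment condition, asked for in \cite{SDZ}, is a special case.
\end{remark}

\section{Application to the Gini correlations}

Let $z=(x,y)$, $\gamma_1=\gamma(X,Y)$ and $\gamma_2=\gamma(Y,X)$. The kernel used in \cite{SDZ} is
\[
h(z_1,z_2;\gamma)=\tfrac14(x_1-x_2)\{\gamma\sgn(x_1-x_2)-\sgn(y_1-y_2)\},
\]
which has mean zero at $\gamma=\gamma_1$. Let $h'$ be the same kernel with $x$ and $y$ interchanged. Put $g_1(z)=\E h(z,Z;\gamma_1)$ and $g_2(z)=\E h'(z,Z;\gamma_2)$.

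\begin{theorem}\label{gini}
(a) Suppose that $\E|X|<\infty$ and that $g_1(Z)$ is not almost surely zero. Then $h(\cdot\,;\gamma_1)$ has the Wilks property at $0$ if and only if $t\mapsto\E[g_1(Z)^21\{|g_1(Z)|\le t\}]$ is slowly varying at infinity.

(b) Suppose that $\E|X|+\E|Y|<\infty$ and that $(g_1(Z),g_2(Z))$ has a finite nonsingular covariance matrix. Let $\Delta=\gamma_1-\gamma_2$, and let $\mathcal L_n(\beta)$, $\beta\in\mathbb R$, be the JEL ratio statistic of the kernel $(h(\cdot\,;\Delta+\beta),\,h'(\cdot\,;\beta))$. Then $\inf_\beta\mathcal L_n(\beta)\dto\chi_1^2$.
\end{theorem}

Part (a) needs no moment of $Y$. Part (b) with $\Delta=0$ gives a test of the equality of the two Gini correlations.

\begin{remark}
The minimization in (b) matters. Theorem 3.1 of \cite{SDZ} asserts a $\chi_1^2$ limit when only the first kernel is used and $\beta$ is replaced by the sample Gini correlation $\hat\gamma_2$, held fixed in the pseudo-values. But the error of $\hat\gamma_2$ is not negligible. For independent standard normal $X$ and $Y$ we have $g_1=-\frac14x(2F_Y(y)-1)$ and $g_2=-\frac14y(2F_X(x)-1)$, whose correlation is $3/\pi$. The plug-in statistic then tends to $c\chi_1^2$ with $c=\mathrm{Var}(g_1-g_2)/\mathrm{Var}(g_1)=2-6/\pi$.
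\end{remark}

\section{Conclusion}

For a $U$-statistic with a fixed kernel, JEL has its usual limit exactly when the statistic is asymptotically normal at essentially the rate $\sqrt n$. In every other normal case the limit is $\chi_1^2/r$ for an integer $r\ge2$, which can be estimated. With nuisance parameters, conditions of the type that give asymptotic normality of the estimator also give Wilks' theorem. Two questions are not settled here.
\begin{itemize}
\item Our proof of necessity uses the shape of the likelihood, or equivalently the condition on $M_n$ in Theorem \ref{iff}(ii). For $m=1$ that condition is redundant by \cite{GGM}. We do not know whether it is redundant for $m\ge2$, or whether $\ell_n(\theta)\dto\chi_1^2$ alone implies (iii).
\item We have treated one sample. The two-sample comparison of Gini correlations in \cite{SDZ} calls for a multi-sample version of Theorems \ref{dan} and \ref{iff}.
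\end{itemize}

\section{Appendix}

We write w.h.p.\ for ``with probability tending to one''. The positive constants $c$ and $C$ may change from line to line. We quote four results. In the first three, $f=\sum_Sf_S\prod_{i\in S}x_i$ is a multilinear polynomial of bounded degree and $\mathrm{Inf}_i(f)=\sum_{S\ni i}f_S^2$. The vector $\eta$ has independent coordinates with mean zero, variance one and bounded fourth moments, and $G$ is a standard normal vector.

\smallskip
(F1) $\E f(\eta)^4\le C(\E f(\eta)^2)^2$ (hypercontractivity; \cite{MOO}, \cite{OD}). By the Paley--Zygmund inequality, any bound $\E W^4\le C(\E W^2)^2$ gives $P(W^2\ge\E W^2/4)\ge c$.

(F2) If $\sum_Sf_S^2$ stays bounded and $\max_i\mathrm{Inf}_i(f)\to0$, the characteristic functions of $f(\eta)$ and $f(G)$ differ by $o(1)$ at every point (\cite{MOO}).

(F3) If $f$ has degree at most $m$ and $\E f(G)^2=1$, then $P(|f(G)|\le\epsilon)\le Cm\epsilon^{1/m}$ (\cite{CW}).

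(F4) Suppose $\sum_{i\le N}L_i=0$ and $\max_iL_i^2/\sum_iL_i^2\to0$. The sum over a simple random sample with sampling fraction tending to $\delta\in(0,1)$ is asymptotically $N(0,\delta(1-\delta)\sum_iL_i^2)$ (\cite{Haj}).
\smallskip

We also use the symmetrization inequality $P(|W-\mathrm{med}\,W|>\epsilon)\le2P(|W-W'|>\epsilon)$, where $W'$ is an independent copy of $W$. The first lemma is standard (\cite{Owen}, \cite{HMV}).

\begin{lemma}\label{el}
Let $\ell$ be the empirical likelihood ratio statistic for the hypothesis that $y_1,\dots,y_n\in\mathbb R^d$ have mean zero. Put $T=\sum y_i$ and $V=\sum y_iy_i^T\neq0$. Then $\ell\ge|T|/\sqrt{\mathrm{tr}\,V}-1/2$. If $T$, $V$ and $V^{-1}$ stay bounded and $\max_i|y_i|\to0$, then $\ell=T^TV^{-1}T+o(1)$.
\end{lemma}
\textbf{Proof.} By duality, $\ell=2\sup_\lambda\sum_i\log(1+\lambda^Ty_i)$. For the first claim take $\lambda=T/(2|T|\sqrt{\mathrm{tr}\,V})$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For the second, the sum is concave in $\lambda$ and equals $\lambda^TT-\lambda^TV\lambda/2+o(1)$ uniformly on bounded sets. \eop

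\bigskip\noindent\textbf{Proof of Theorem \ref{dan}}

In Lemmas \ref{sub}--\ref{clt} the kernel may depend on $n$, and $n$ runs through any infinite set of integers. A {\em size} is a sequence $N=N_n$ with $N/n$ bounded away from $0$ and $\infty$. A sequence $W_n$ is {\em asymptotically bounded} if $|W_n|\le C$ w.h.p.\ for some constant $C$. This is stronger than tightness.

For a finite index set $A$, we write $U(A)$, $J_s(A)$ and so on for the statistics of $(Z_i)_{i\in A}$. Let $\widetilde L_S$ and $Q_{s,N}$, $0\le s\le m$, be defined as $L_S$ and $J_{s,N}$ in (\ref{LJ}), but without subtracting $U_N$. Put
\[
\Phi_N(x)=\sum_{s=1}^mJ_{s,N}x^s .
\]
Let $\E_N$ and $P_N$ denote averaging over all permutations of $Z_1,\dots,Z_N$. This is conditioning on the $\sigma$-field $\mathcal F_N$ of events invariant under those permutations, and it requires no integrability. We have $\E_NU_k=U_N$ for $m\le k\le N$.

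Let $B\subset[N]$ have i.i.d.\ Bernoulli$(p)$ indicators $\xi_i$, independent of the data. Put $\lambda=1/p-1$ and $\eta_i=(\xi_i-p)/\sqrt{p(1-p)}$. Since $\xi_i/p=1+\sqrt\lambda\,\eta_i$,
\begin{equation}\label{bern}
p^{-m}\binom Nm^{-1}\sum_{I\subset B}h_I=\sum_S\lambda^{|S|/2}\,\widetilde L_S\prod_{i\in S}\eta_i .
\end{equation}

\begin{lemma}\label{sub}
Fix $p_0>0$, and let $N$ be large and $p_0N\le k\le N$. With constants that depend only on $m$ and $p_0$,

(a) $\E_N(U_k-U_N)^2=\Phi_N(N/k-1)+O(\Phi_N(1)/N)$.

\noindent If also $k\le(1-p_0)N$, then

(b) $c\,\Phi_N(1)\le\E_N\hat v_k\le C\,\Phi_N(1)$;

(c) $P_N(U_k^2\ge\E_NU_k^2/4)\ge c$, and hence $\E_NU_k^2\le C(\E_N|U_k|)^2$.
\end{lemma}
\textbf{Proof.} The statements concern an arbitrary array of numbers $h_I$. Write $(k)_s$ for the falling factorial, and let $|I\cap I'|=j$. Fix $j$ further indices, and classify the $k$-subsets of $[N]$ by how many of these they omit. This shows that a random $k$-subset contains $I\cup I'$ with probability $\sum_s\binom js(k)_{2m-s}(N-k)_s/(N)_{2m}$. Since $\binom js$ counts the $s$-subsets of $I\cap I'$,
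\begin{equation}\label{id}
\E_NU_k^2=\sum_{s=0}^mc_s(k)Q_{s,N},\qquad
c_s(k)=\frac{(N)_m^2}{(k)_m^2}\,\frac{(k)_{2m-s}(N-k)_s}{(N)_{2m}}=\Big(\frac Nk-1\Big)^s+O(N^{-1}).
\end{equation}
Applying this to $h_I-U_N$ gives (a).

Next, $\hat v_k=(k-1)\E_k(U_{k-1}-U_k)^2$. By orthogonality,
\[
\E_N\hat v_k=(k-1)\sum_{s\ge1}\{c_s(k-1)-c_s(k)\}J_{s,N}.
\]
Part (b) follows because $c_s(k-1)/c_s(k)=1+s/k+s/(N-k)+O(N^{-2})$.

For (c), let $W$ be the variable (\ref{bern}) with $p=k/(2N)$, and take expectations over $B$. By (F1) and (\ref{id}), $\E W^4\le C(\sum_s\lambda^sQ_{s,N})^2\le C(\E_NU_k^2)^2$. With probability at least $1/2$ we have $k/4\le|B|\le k$, and then $|W|\ge c|U(B)|$. Jensen's inequality gives $\E_NU_l^4\ge\E_NU_k^4$ for $l\le k$. Hence $\E_NU_k^4\le C\E W^4$, and the Paley--Zygmund inequality applies. \eop

Part (c) transfers tail bounds to larger samples. This use of a conditional Paley--Zygmund inequality is borrowed from the theory of decoupling (\cite{PM}). For $p_0N\le k\le(1-p_0)N$ and $x>0$, parts (a) and (c) give
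\begin{equation}\label{up}
P(|U_N|>2x)+P(\Phi_N(1)>Cx^2)\le C\,P(|U_k|>x).
\end{equation}
A permutation invariant quadratic form $W$ in $(h_I)_{I\subset[k]}$, such as $\hat v_k$ or $J_{s,k}$, is a $U$-statistic of $Z_1,\dots,Z_k$ with a kernel of degree $2m$ that depends on $k$. The $U$-statistic of $Z_1,\dots,Z_N$ with that same kernel is $\E_NW$. Applying (\ref{up}) to $\hat v_k$ and using (b), we get
\begin{equation}\label{upv}
P(\Phi_N(1)>Cx)\le C\,P(\hat v_k>x).
\end{equation}

Now fix an integer $q\ge2$. Let $N'=N-\lfloor N/q\rfloor$ and $A=[N']$. Let $B_1,\dots,B_q$ be the next $q$ blocks of $\lfloor N/q\rfloor$ consecutive indices, so that $A\cup B_1=[N]$. For $x\in\{0,1\}^q$ put $A_x=A\cup\bigcup_{x_j=1}B_j$. Then $N/2\le|A_x|\le2N$.

Let $F$ be a multilinear polynomial in $x$ of degree at most $m$, with values in a Euclidean space, and let $S\subset[q]$. For $0\le t\le1$ the value $F(t1_S)$ is an average of values on $\{0,1\}^q$. Markov's inequality for polynomials bounds the derivative at $t=0$:
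\begin{equation}\label{markov}
\Big\|\sum_{j\in S}\{F(e_j)-F(0)\}\Big\|\le2m^2\max_{x\in\{0,1\}^q}\|F(x)\|,
\end{equation}
where $e_j$ is the $j$th unit vector. This device comes from the study of Boolean functions (\cite{NS}).

\begin{lemma}\label{block}
There is $C_m$, depending only on $m$, such that for large $N$ and all $\epsilon>0$,
\[
P(|U_{N'}-U_N|>\epsilon)^q\le2^q\max_{N/2\le l\le2N}P(|U_l|>q\epsilon/C_m).
\]
\end{lemma}
\textbf{Proof.} Take $F(x)=\binom{N'}m^{-1}\sum_{I\subset A_x}h_I$. Then $|F(x)|\le C|U(A_x)|$, $F(0)=U(A)$ and $F(e_j)=(1+O(1/q))U(A\cup B_j)$. Apply (\ref{markov}) separately to the positive and the negative differences. This gives
\[
\sum_{j=1}^q|U(A\cup B_j)-U(A)|\le C_m\max_x|U(A_x)|.
\]
Given $(Z_i)_{i\in A}$, the summands are i.i.d. By Jensen's inequality they all exceed $\epsilon$ with probability at least $P(|U_{N'}-U_N|>\epsilon)^q$. A union bound over $x$ finishes the proof. \eop

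\begin{lemma}[Liouville property]\label{liou}
Suppose that $U_k$ is asymptotically bounded for some size $k$. Then there are bounded constants $a_n$ such that $U_l-a_n\pto0$ for every size $l$.
\end{lemma}
\textbf{Proof.} Let $|U_k|\le C_0$ w.h.p., and take a size $N\ge\max(4k,l)$. By (\ref{up}) and Lemma \ref{block}, $|U_{N'}-U_N|\le2C_0C_m/q$ w.h.p. Apply Lemma \ref{sub}(a) and (c) to $h_I-U_N$. It follows that w.h.p.
\[
\frac{J_{1,N}}{2q}\le\E_N(U_{N'}-U_N)^2\le\frac{16C_0^2C_m^2}{q^2}.
\]
As $q$ is arbitrary, $J_{1,N}\pto0$. Then $\Phi_{2N}(1)\pto0$ by (\ref{upv}). By Lemma \ref{sub}(a), each of $U_l$, $U_k$ and $U([2k]\setminus[k])$ equals $U_{2N}+o_p(1)$. The last two are i.i.d., so by symmetrization we may take $a_n=\mathrm{med}\,U_k$. \eop

\begin{lemma}\label{bdd}
If $U_n\dto N(0,1)$, then $\hat v_{4n}$ is asymptotically bounded.
\end{lemma}
\textbf{Proof.} Let $N=4n$, $\delta=1/q$ and $Y=U_{N'}-U_N$. By (\ref{up}), $\Phi_N(1)$ is tight and $\limsup_n\max_{2n\le l\le8n}P(|U_l|>x)\le Ce^{-cx^2}$. Lemma \ref{block} then gives
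\[
\limsup_nP(|Y|>\epsilon)\le Ce^{-c\epsilon^2/\delta},
\]
with constants independent of $q$ and $\epsilon$.

Put $W=-(1-\delta)^{-1}\sum_{i\in B_1}L_i$, where the $L_i$ are those of the sample $[N]$, and put $\lambda=\delta/(1-\delta)$. Under $P_N$ we may regard $B_1$ as a simple random sample. The mean of $Y$ given $i\in B_1$ is $U^{(-i)}_{N-1}-U_N=-NL_i/(N-m)$. Hence both $\E_NYW$ and $\E_NW^2$ equal $(\lambda+o(1))J_{1,N}$. By Lemma \ref{sub}(a),
\[
\E_N(Y-W)^2=\Phi_N(\lambda)-\lambda J_{1,N}+o(\Phi_N(1))\le(4\delta^2+o(1))\Phi_N(1).
\]
Therefore, for all $\epsilon,K>0$,
\begin{equation}\label{lin}
\limsup_nP(|W|>2\epsilon,\ \Phi_N(1)\le K)\le Ce^{-c\epsilon^2/\delta}+4K\delta^2/\epsilon^2 .
\end{equation}

Since $\sum_iL_i=0$, there are $i$ and $j$ with $|L_i-L_j|\ge M_N$. Pair the samples that contain exactly one of $i$ and $j$ by exchanging the two. One member of each pair has $|W|\ge M_N/2$, so $P_N(|W|\ge M_N/2)\ge\delta/3$ for large $N$. The right side of (\ref{lin}) is $o(\delta)$ as $\delta\to0$. Hence $M_N\pto0$.

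Now (F4) applies on the event $\{J_{1,N}\ge v\}$, for any $v>0$. Taking $\epsilon=x\sqrt\delta$ in (\ref{lin}) gives
\[
P(|\zeta|>2x/\sqrt v)\,\limsup_nP(J_{1,N}\ge v,\ \Phi_N(1)\le K)\le Ce^{-cx^2}+4K\delta/x^2 .
\]
Choose $v>2/c$. Let $\delta\to0$, then $x\to\infty$, and then $K\to\infty$. This gives $P(J_{1,N}\ge v)\to0$. \eop

\begin{lemma}\label{clt}
Suppose that $\hat v_k$ is asymptotically bounded for some size $k$, and let $a_n=\mathrm{med}\,U_n$. Every subsequence has a further subsequence along which the following holds. There are $w_1,\dots,w_m\ge0$ such that, whenever $N/n\to t\in(0,\infty)$,
\[
J_{s,N}\pto\sum_{j=s}^m\binom jsw_jt^{-j},\qquad M_N\pto0,\qquad U_N-a_n\dto N(0,\psi(t)),
\]
where $\psi(t)=\sum_jw_jt^{-j}$.
\end{lemma}
\textbf{Proof.} {\em Step 1: the sums $J_{s,N}$.} Define $\sigma_{j,N}$ by
\[
\Phi_N(y-1)=\sum_{j=1}^m\sigma_{j,N}(y^j-1),\qquad\text{so that}\quad J_{s,N}=\sum_j\binom js\sigma_{j,N}.
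\]
Let $l$ be a size, and take a size $N\ge\max(2k,l)$. By (\ref{upv}), $\Phi_N(1)$ is asymptotically bounded. For $y\in\{2,\dots,m+1\}$ and $l'=\lfloor l/y\rfloor$, orthogonality gives
\[
\E_N\E_l(U_{l'}-U_l)^2=\E_N(U_{l'}-U_N)^2-\E_N(U_l-U_N)^2 .
\]
Insert Lemma \ref{sub}(a). The case $y=2$ shows that $\E_N\Phi_l(1)\le C\Phi_N(1)$. Then, for each $y$,
\[
\sum_j(\E_N\sigma_{j,l})(y^j-1)=\sum_j(N/l)^j\sigma_{j,N}(y^j-1)+o_p(1).
\]
The $m\times m$ matrix $(y^j-1)$ is invertible, so $\E_N\sigma_{j,l}=(N/l)^j\sigma_{j,N}+o_p(1)$.

The left side is an asymptotically bounded $U$-statistic of degree $2m$, whose value at size $l$ is $\sigma_{j,l}$. By Lemma \ref{liou}, $\sigma_{j,l}$ is within $o_p(1)$ of bounded constants, and
\[
\sigma_{j,l}=(N/l)^j\sigma_{j,N}+o_p(1).
\]
Pass to a subsequence along which $\sigma_{j,n}\pto w_j$ for each $j$. Comparing $l$ and $n$ with a common $N$, we get $\sigma_{j,l}\pto w_jt^{-j}$ whenever $l/n\to t$. This is the first claim. Its limit is nonnegative for every $t$. Multiplying by $t^s$ and letting $t\to\infty$ gives $w_s\ge0$.

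{\em Step 2: centering.} By Lemma \ref{sub}(a) and Step 1, $U_n-U([2n]\setminus[n])$ is tight, and so is $U_N-U_n$ for every size $N$. By symmetrization, $U_N-a_n$ is tight. From now on we replace $h$ by $h-a_n$, so that $a_n=0$.

{\em Step 3: negligibility.} Let $N/n\to t$, and use the blocks introduced before Lemma \ref{block}. Let $F(x)$ be the vector with coordinates
\[
F_i(x)=\binom Nm^{-1}\sum_{i\in I\subset A_x}h_I,\qquad i\in B_1\cup\dots\cup B_q .
\]
We have $\|F(x)\|^2\le CQ_1(A_x)=C\{J_1(A_x)+m^2U(A_x)^2/|A_x|\}$. By Steps 1 and 2, $\max_x\|F(x)\|^2\le C$ w.h.p., with $C$ independent of $q$. Moreover $F(0)=0$ and $F(e_j)$ is supported on $B_j$. So (\ref{markov}) gives $\sum_j\|F(e_j)\|^2\le C$ w.h.p.

These $q$ summands are conditionally i.i.d. As in Lemma \ref{block}, it follows that $P(\|F(e_1)\|^2>C/q)^q\to0$. For $i\in B_1$ we have $F_i(e_1)=L_i+mU_N/N$. By exchangeability the same bound holds for each of $2q$ sets of cardinality $|B_1|$ that cover $[N]$. Thus $M_N^2\le2C/q$ w.h.p.\ for every $q$.

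{\em Step 4: normality.} We use the reversed martingale structure of $U$-statistics, as in \cite{Loy}. Let $N/n\to t$, and let $K>t$ be an integer. Choose $C$ so that $\Omega_n=\{\Phi_{2Kn}(1)\le C\}$ holds w.h.p., and note that $\Omega_n\in\mathcal F_{2Kn}$. The variables
\[
D_l=(U_{l-1}-U_l)1_{\Omega_n},\qquad l=Kn,\,Kn-1,\dots,N+1,
\]
are martingale differences, with $\E(D_l^2\mid\mathcal F_l)=1_{\Omega_n}\hat v_l/(l-1)$ and $|D_l|\le2M_l$. Lemma \ref{sub}(b), and Lemma \ref{sub}(c) in degree $2m$, give $\E(\hat v_l^21_{\Omega_n})\le C$.

Steps 1 and 3 hold for every size. Hence, uniformly in $N<l\le Kn$,
\[
\E\Big|1_{\Omega_n}\hat v_l-\sum_jjw_j(n/l)^j\Big|\to0,\qquad \E\big(1_{\Omega_n}\hat v_l1\{M_l>\epsilon\}\big)\to0 .
\]
So the conditional Lindeberg condition holds, and the sum of the conditional variances tends in probability to $\int_t^K\sum_jjw_ju^{-j-1}du$. The martingale central limit theorem (\cite{HH}, Corollary 3.1) gives
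\[
U_N-U_{Kn}\dto N(0,\psi(t)-\psi(K)).
\]

In particular $U_{Kn}-U_{2Kn}$ has a centered normal limit with variance at most $\psi(K)$. The same is true for the other half of $[2Kn]$, and $\psi(K)\to0$ as $K\to\infty$. With $\mu_{n,K}=\mathrm{med}\,U_{Kn}$, symmetrization gives
\[
\lim_K\limsup_nP(|U_{Kn}-\mu_{n,K}|>\epsilon)=0 .
\]
Thus the L\'evy distance between the law of $U_N-\mu_{n,K}$ and $N(0,\psi(t))$ tends to zero as $n\to\infty$ and then $K\to\infty$. Take $N=n$. Zero is a median of $U_n$ and is the only median of the limit, so $\lim_K\limsup_n|\mu_{n,K}|=0$. The third claim follows. \eop

\noindent\textbf{Proof of Theorem \ref{dan}.} Assume (b), and apply Lemma \ref{clt} to $h/c_n$. Along each of its subsequences $\sum_jjw_j=1$, so $\psi(1)\ge1/m$. Let $b_n^2$ be a median of $\sum_j\sigma_{j,n}$, computed from $h$. Along each such subsequence $b_n^2/c_n^2\to\psi(1)$ and $(U_n-\mathrm{med}\,U_n)/b_n\dto N(0,1)$. This proves (a).

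Assume (a), and apply Lemmas \ref{bdd} and \ref{clt} to $(h-a_n)/b_n$. The medians of this $U$-statistic tend to zero, and $\psi(1)=1$ along each subsequence. Hence $M_n/b_n\pto0$, and there are nonrandom probability vectors $w(n)$ with $\sigma_{j,n}/b_n^2-w_j(n)\pto0$. Suppose that $w(n)\to w$ and $N/n\to t$ along a subsequence. Since the kernel is fixed, we also have $(U_N-a_N)/b_N\dto N(0,1)$. Convergence of types gives
\begin{equation}\label{flow}
\frac{b_N^2}{b_n^2}\to\psi(t),\qquad\frac{a_N-a_n}{b_n}\to0,\qquad w_j(N)\to\frac{w_jt^{-j}}{\psi(t)} .
\end{equation}

Fix $i<m$ and let $x_n=\sum_{j\le i}w_j(n)$. For $t\ge1$, the last map in (\ref{flow}) multiplies the odds $x/(1-x)$ by at least $t$. Therefore
\[
x_{2n}\ge\varphi(x_n)-o(1),\quad\text{where }\varphi(x)=\frac{2x}{1+x},\qquad\text{and}\qquad\min_{n\le N\le2n}x_N\ge x_n-o(1).
\]
Suppose that $\limsup x_n>0$, and take $\epsilon>0$ smaller than this limit and than $1/2$. Choose $\epsilon'\in(0,\epsilon)$ such that $\varphi(x)-x\ge2\epsilon'$ on $[\epsilon,1-\epsilon]$. Start at an $n$ with $x_n\ge\epsilon$, beyond which both error terms are below $\epsilon'$. Then $x_n,x_{2n},x_{4n},\dots$ increases by at least $\epsilon'$ at each step until it reaches $1-\epsilon$. It never falls below $1-\epsilon$ afterwards, because $\varphi$ is increasing. So $x_N\ge1-2\epsilon$ for all large $N$. Thus each partial sum tends to $0$ or to $1$, and $w_r(n)\to1$ for some $r$.

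It follows that $J_{s,n}/b_n^2\pto\binom rs$. This gives (b) and the limits of $\hat v_n/b_n^2$ and $\hat r_n$. By (\ref{flow}), $b_n$ is regularly varying with index $-r/2$, and $\max_{n\le N\le2n}|a_N-a_n|=o(b_n)$. Since $b_{2n}\le3b_n/4$ for large $n$, summing over dyadic blocks shows that $a_n$ has a limit $\theta$ and that $a_n-\theta=o(b_n)$. As $U_n\pto\theta$, the law of large numbers gives $\theta=\E h$ when $h$ is integrable.

Finally, apply Lemma \ref{el} to $y_i=(\hat V_i-\theta-u\sqrt{\hat v_n})/(n\sqrt{\hat v_n})$. For each $u$,
\begin{equation}\label{quad}
\ell_n\big(\theta+u\sqrt{\hat v_n}\big)=(T_n-u)^2+o_p(1),\qquad T_n=\frac{U_n-\theta}{\sqrt{\hat v_n}}\dto N(0,1/r).
\end{equation}
The case $u=0$ completes the proof. \eop

\bigskip\noindent\textbf{Proof of Theorem \ref{iff}}

If (iii) holds, then $r=1$ in Theorem \ref{dan}, and (\ref{quad}) gives (i).

Assume (i). The function $u\mapsto\ell_n(\theta+u\tau_n)$ is convex and vanishes only at $(U_n-\theta)/\tau_n$. For convex functions, finite-dimensional convergence to a finite limit implies convergence in distribution uniformly on compact sets. Hence
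\begin{equation}\label{shape}
(U_n-\theta)/\tau_n\dto N(0,1),\qquad \ell_n(U_n+u\tau_n)\pto u^2\quad\text{for every }u.
\end{equation}
The case $u=1$ and the lower bound in Lemma \ref{el} give $0<\tau_n\le3\sqrt{\hat v_n}$ w.h.p.

Let $y_i=(\hat V_i-U_n)/n$, and suppose that $|y_i|\ge\epsilon\tau_n$ for some $i$. Let $u=3\sgn(y_i)/\epsilon$. Give weight $(1+a)/n$ to the $i$th pseudo-value and equal weights to the others, where $a=(1-1/n)u\tau_n/y_i\in(0,3/\epsilon^2]$. The weighted mean is $U_n+u\tau_n$. So $\ell_n(U_n+u\tau_n)\le6/\epsilon^2+o(1)$, while $u^2=9/\epsilon^2$. By (\ref{shape}) the probability of this event tends to zero. Thus $M_n=o_p(\sqrt{\hat v_n})$. Lemma \ref{el} now gives $\ell_n(U_n+\tau_n)=\tau_n^2/\hat v_n+o_p(1)$, so $\tau_n^2/\hat v_n\pto1$. This proves (ii).

It remains to derive (iii) from (ii). We may take $\theta=0$. Since $\widetilde L_i=L_i+mU_n/n$, (ii) gives
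\begin{equation}\label{hyp}
\frac{Q_{1,n}}{\hat v_n}\pto1,\qquad\frac{U_n}{\sqrt{Q_{1,n}}}\dto N(0,1),\qquad\frac{\max_i\widetilde L_i^2}{Q_{1,n}}\pto0 .
\end{equation}
Fix $p\le1/2$, let $N\to\infty$, and take $B$, $\xi$, $\eta$ and $\lambda\ge1$ as in (\ref{bern}). Write $Q_s=Q_{s,N}$ and define
\[
\kappa^2=\sum_{s=0}^m\lambda^sQ_s,\qquad f(x)=\kappa^{-1}\sum_S\lambda^{|S|/2}\widetilde L_S\prod_{i\in S}x_i,\qquad\Gamma=p^{-1}\sum_i\xi_i\,\partial_if(\eta)^2 .
\]
On the event $\kappa=0$, whose probability tends to zero, we put $f=1$. The squares of the coefficients of $f$ sum to one. We write $\E^*$ for expectation given the data. With $\rho=p^{-m}\binom{|B|}m/\binom Nm\pto1$, (\ref{bern}) gives
\begin{equation}\label{dict}
\kappa f(\eta)=\rho\,U(B),\qquad\kappa\,\partial_if(\eta)=\sqrt{p(1-p)}\,\rho\,\widetilde L_i(B)\ \ (i\in B),\qquad\kappa^2\Gamma=(1-p)\rho^2Q_1(B).
\end{equation}
The set $B$ is independent of the data and $|B|\pto\infty$. So (\ref{hyp}) holds for $B$, that is,
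\begin{equation}\label{hypB}
f(\eta)/\sqrt\Gamma\dto N\big(0,(1-p)^{-1}\big),\qquad\max_i\xi_i\,\partial_if(\eta)^2/\Gamma\pto0 .
\end{equation}

\begin{lemma}\label{inf}
We have $\max_i\mathrm{Inf}_i(f)\pto0$ and $\Gamma-|\nabla f(\eta)|^2\pto0$.
\end{lemma}
\textbf{Proof.} Since $\partial_if(\eta)$ does not involve $\xi_i$, we have $\E^*\Gamma=\sum_i\mathrm{Inf}_i(f)\le m$. So $\max_i\xi_i\partial_if(\eta)^2\pto0$ by (\ref{hypB}). By (F1), for each $i$ the event $\xi_i\partial_if(\eta)^2\ge\mathrm{Inf}_i(f)/4$ has conditional probability at least a positive constant that depends only on $p$ and $m$. Taking the $i$ of largest influence proves the first claim.

Next, $\Gamma-|\nabla f(\eta)|^2=\sqrt\lambda\sum_i\eta_i\,\partial_if(\eta)^2$. Expand each $\partial_if(\eta)^2$ in the orthonormal monomials of the $\eta_j$, $j\ne i$. Each monomial of the sum then arises from at most $2m$ indices $i$. By (F1), the conditional second moment of the sum is at most $2m\sum_i\E^*\partial_if(\eta)^4\le C\sum_i\mathrm{Inf}_i(f)^2$, which tends to zero in probability. \eop

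The next lemma is the isoperimetric step. Counting zeros along a rotation of two Gaussian vectors is an idea of Kane (\cite{Kane}). The extremal property of $2/\pi$ is familiar from the analysis of Boolean functions (\cite{OD}, Chapter 5).

\begin{lemma}\label{iso}
We have $\sum_{s\ge2}Q_{s,N}/Q_{1,N}\pto0$.
\end{lemma}
\textbf{Proof.} {\em Step 1: a Cauchy ratio.} Let $G$ and $G'$ be standard normal vectors in $\mathbb R^N$, independent of each other, of $B$ and of the data. Put
\[
R_N(\phi)=f(G\cos\phi+G'\sin\phi).
\]
This is a stationary random trigonometric polynomial of degree at most $m$, and $\E R_N(\phi)^2=1$. So its coefficients are tight. Let $R$ be any subsequential limit in distribution. It is stationary, and $R(0)\ne0$ almost surely by (F3).

Every linear combination of $f(x)$ and $\sum_iy_i\partial_if(x)$ is multilinear in $(x,y)$, and its influences tend to zero by Lemma \ref{inf}. By (F2), the pair $(f(\eta),\langle G',\nabla f(\eta)\rangle)$ has the same limit law as $(R_N(0),R_N'(0))$. In particular $1/f(\eta)=O_p(1)$. Then Lemma \ref{inf} and (\ref{hypB}) show that $|\nabla f(\eta)|/|f(\eta)|\dto\sqrt{1-p}/|\zeta|$. Given $\eta$ and the data, $\langle G',\nabla f(\eta)\rangle$ is $N(0,|\nabla f(\eta)|^2)$. Hence $R'(0)/R(0)$ is Cauchy with scale $\sqrt{1-p}$, and
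\[
P(|R'(\phi)/R(\phi)|>x)\le\frac2{\pi x}\qquad\text{for all }\phi\text{ and all }x>0 .
\]

{\em Step 2: few changes of sign.} Let $\nu$ be the number of zeros of $R$ in $(0,\alpha)$. Near a zero $\phi_0$ of multiplicity $j$ we have $R'/R\sim j/(\phi-\phi_0)$. So
\[
\liminf_{x\to\infty}\ x\cdot\mathrm{Leb}\{\phi\in(0,\alpha):|R'(\phi)/R(\phi)|>x\}\ge2\nu .
\]
Fatou's lemma gives $\E\nu\le\alpha/\pi$, and hence $P(R(0)R(\alpha)<0)\le\alpha/\pi$. Take $\alpha=\arccos\sqrt p$. Since $R$ was any subsequential limit,
\begin{equation}\label{stab}
\liminf_N\E\{\sgn R_N(0)\,\sgn R_N(\alpha)\}\ge1-\frac{2\alpha}\pi=\frac2\pi\arcsin\sqrt p\ge\frac2\pi\sqrt p .
\end{equation}

Given the data, let $W_j$ be the squared norm of the degree $j$ part of the Hermite expansion of $\sgn f(G)$. By Mehler's formula, the expectation in (\ref{stab}) equals $\E\sum_jp^{j/2}W_j$. This is at most $\E W_0+\sqrt p\,\E W_1+p$.

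By (F2) and (F3), $W_0=(\E^*\sgn f(\eta))^2+o_p(1)$. By (\ref{dict}),
\[
\E^*\sgn f(\eta)=\sum_{k\ge m}P(|B|=k)\,\E_N\sgn U_k .
\]
The variable $\E_N\sgn U_k$ is a $U$-statistic of degree $k$ with a kernel bounded by one, so its variance is at most $k/N$ (\cite{Hoe}). Its mean tends to zero as $k\to\infty$, by (\ref{hyp}). Hence $\limsup_N\E W_0\le p$, and (\ref{stab}) gives
\begin{equation}\label{W1}
\liminf_N\E W_1\ge\frac2\pi-2\sqrt p .
\end{equation}

{\em Step 3: the extremal case.} Given the data, choose a linear form $l=l(G)$ of variance one with $\E^*(l\sgn f)=\sqrt{W_1}$, where now $f=f(G)$. Then
\[
\sqrt{W_1}=\sqrt{2/\pi}-2\E^*\big(|l|\,1\{lf<0\}\big).
\]
Thus $W_1\le2/\pi$. If $W_1$ is close to $2/\pi$, the conditional probability $\delta$ of $\{lf<0\}$ is small, because $\E^*(|l|1\{lf<0\})\ge\delta^2/4$. By (F1), $|f|\ge1/2$ with conditional probability bounded below, so $\E^*|lf|\ge c$. Again by (F1), $\E^*(lf)\ge\E^*|lf|-C\sqrt\delta$. These constants depend only on $m$.

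So there is $\epsilon_m>0$ such that $W_1\ge2/\pi-\epsilon_m$ implies
\[
\epsilon_m\le(\E^*lf)^2\le\frac{\lambda Q_1}{\kappa^2},\qquad\text{and hence}\qquad\sum_{s\ge2}Q_s\le\frac{Q_1}{\epsilon_m\lambda}.
\]
By (\ref{W1}) and Markov's inequality, $\limsup_NP(W_1<2/\pi-\epsilon_m)\le2\sqrt p/\epsilon_m$. The $Q_s$ do not depend on $p$. Letting $p\to0$, so that $\lambda\to\infty$, proves the lemma. \eop

\noindent\textbf{Proof of Theorem \ref{iff}, concluded.} Take $p=1/2$, so that $\lambda=1$. Since $Q_0=U_N^2$, (\ref{hyp}) and Lemma \ref{iso} give $\kappa^2=O_p(Q_1)$. Also
\[
\E^*|\nabla f(\eta)-\nabla f(0)|^2=\kappa^{-2}\sum_{s\ge2}sQ_s\pto0,\qquad|\nabla f(0)|^2=Q_1/\kappa^2 .
\]
By Lemma \ref{inf}, $\Gamma=Q_1/\kappa^2+o_p(1)$. Then (\ref{dict}) gives $Q_1(B)/Q_{1,N}\pto2$. The same holds for $[N]\setminus B$. Conditioning on $|B|$ and using exchangeability, we find nonrandom $k_N$ such that
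\[
Q_1([k_N])/Q_{1,N}\pto2,\qquad Q_1([N]\setminus[k_N])/Q_{1,N}\pto2 .
\]
The two numerators are independent, and the difference of their logarithms tends to zero in probability. So each logarithm is within $o_p(1)$ of a nonrandom sequence. Hence $\hat v_N/c_N^2\pto1$ for some constants $c_N$, and (ii) gives $U_N/c_N\dto N(0,1)$. Theorem \ref{dan} with $b_N=c_N$ shows that $r=1$, which is (iii). \eop

\bigskip\noindent\textbf{Proof of Theorem \ref{prof}}

Put $y_i(\beta)=\hat V_i(\beta)/(nb_n)$, $T_n=U_n(\beta_0)/b_n$ and $\nu=\nu_n(\beta)=\mu(\beta)/b_n$. Apply Theorem \ref{dan} to each nonzero linear combination of the coordinates of $h(\cdot\,;\beta_0)$. The integer $r$ is determined by $b_n$, so it is the same for all of them. By polarization,
\[
\sum_iy_i(\beta_0)y_i(\beta_0)^T\pto r\Sigma,\qquad\max_i|y_i(\beta_0)|\pto0 .
\]

Consider one coordinate of the kernel $\{h(\cdot\,;\beta)-h(\cdot\,;\beta_0)-\mu(\beta)\}/(b_n+|\mu(\beta)|)$, and mark its statistics by a superscript $\beta$. Let $k=\lfloor n/2\rfloor$. Since $b_k=O(b_n)$, Condition 3 gives $\sup_\beta|U_k^\beta|\pto0$. On the event that $J^\beta_{1,n}>\epsilon$ for some $\beta$, Lemma \ref{sub}(a) and (c) give $P_n(\sup_\beta|U_k^\beta|>c\sqrt\epsilon)\ge c$. Taking expectations, we get $\sup_\beta J_{1,n}^\beta\pto0$. Hence, uniformly in $\beta$,
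\[
\Big(\sum_i|y_i(\beta)-y_i(\beta_0)|^2\Big)^{1/2}=o_p(1)(1+|\nu|),\qquad\sum_iy_i(\beta)=T_n+\nu+o_p(1)(1+|\nu|).
\]

For each $K$, Lemma \ref{el} gives $r\mathcal L_n(\beta)=(T_n+\nu)^T\Sigma^{-1}(T_n+\nu)+o_p(1)$ uniformly on $\{|\nu|\le K\}$. Its lower bound gives, uniformly in $\beta$,
\[
\mathcal L_n(\beta)\ge\frac{(1-o_p(1))|\nu|-O_p(1)}{O_p(1)+o_p(1)|\nu|}-\frac12 .
\]
So the infimum over $\{|\nu|>K\}$ tends to infinity in probability as $n\to\infty$ and then $K\to\infty$. By Condition 2 and $b_n\to0$, the points $\nu$ with $|\nu|\le K$ lie within $o(1)$ of the range of $D$. Also $\nu_n(\beta_0+b_nx)\to Dx$ uniformly for bounded $x$. Therefore
\[
r\inf_\beta\mathcal L_n(\beta)=\min_x\,(T_n+Dx)^T\Sigma^{-1}(T_n+Dx)+o_p(1).
\]
The same expansion holds for $\mathcal B_0$, with $d_1$ coordinates of $x$ set to zero. Both limits follow by orthogonal projection of $\Sigma^{-1/2}T_n\dto N(0,I_d)$. \eop

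\bigskip\noindent\textbf{Proof of Theorem \ref{gini}}

Let $h=h(\cdot\,;\gamma_1)$. We first show that $\E|X|<\infty$ implies
\begin{equation}\label{haj}
U_n=\frac2n\sum_{i=1}^ng_1(Z_i)+o_p(n^{-1/2}).
\end{equation}
Write $h(z_1,z_2)=x_1k(z_1,z_2)+x_2k(z_2,z_1)$ with $|k|\le1/2$. Obtain $h^\circ$ by replacing each factor $x_i$ by $x_i1\{|x_i|\le n\}$, leaving $k$ unchanged. W.h.p.\ all $|X_i|\le n$, and then the two $U$-statistics agree. Since $\E(h^\circ)^2=o(n)$, the degenerate part of the $U$-statistic of $h^\circ$ is $o_p(n^{-1/2})$.

Let $d_n(z)=\E[X1\{|X|>n\}k(Z,z)]$, which tends to zero uniformly. For $|x|\le n$ the projection of $h^\circ$ is $g_1(z)-d_n(z)$, and $\E h^\circ=-2\E d_n(Z)$. So the constant and linear terms of its Hoeffding decomposition add up to
\[
\frac2n\sum_ig_1(Z_i)-\frac2n\sum_i\{d_n(Z_i)-\E d_n(Z)\}.
\]
The second sum has variance $o(1/n)$. This proves (\ref{haj}).

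(a) By L\'evy's criterion, the stated condition means that $g_1(Z)$ is in the domain of attraction of the normal law. If it holds, the norming constants for $\sum_ig_1(Z_i)$ are $\sqrt n$ times a slowly varying sequence that is bounded away from zero. Then (\ref{haj}) gives Theorem \ref{iff}(iii).

Conversely, assume (iii). Since $g_1(Z)$ is non-degenerate, the modulus of its characteristic function is at most $1-ct^2$ near zero. So $n^{-1/2}\sum_ig_1(Z_i)$ cannot tend to zero in probability along any subsequence. By (\ref{haj}), $\liminf_n\Lambda(n)>0$. Then (\ref{haj}) shows that $g_1(Z)$ is attracted to the normal law.

(b) Apply Theorem \ref{prof} with $d=2$, $d_0=1$, $\beta_0=\gamma_2$ and $b_n=n^{-1/2}$. Condition 1 follows from (\ref{haj}) and its analogue for $h'$. We have $U_n(\beta)-U_n(\beta_0)=(\beta-\beta_0)\hat D_n$, where $\hat D_n$ is the $U$-statistic with kernel $\frac14(|x_1-x_2|,|y_1-y_2|)^T$. It converges in probability to its mean $D\ne0$. Conditions 2 and 3 therefore hold with $\mu(\beta)=(\beta-\beta_0)D$. \eop

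\end{document}
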